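# A Direct Proof of Structural Identification under Conditional Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract** White and Chalak (2006) study an integrable response that is a measurable function of causes, covariates, and unobservables. They show that if the causes are independent of the unobservables given the covariates, then the covariate-conditioned average counterfactual response is a version of the regression function. Under a differentiability and domination condition, its derivative is the average marginal effect. This paper gives a short, self-contained proof under the same assumptions. One application of Dynkin's π–λ theorem verifies that the counterfactual average satisfies the definition of conditional expectation. The proof uses no densities, no conditional distribution given the causes, and no disintegration theorem. Almost-everywhere identification of moments, optimizers, and implicit moments follows. The technique is classical; the contribution is a proof with fewer ingredients.

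JEL Classification Numbers: C14, C21.

## 1 Introduction

Since Rosenbaum and Rubin (1983), conditional independence has been the usual ground for reading a regression causally. In econometrics the idea is applied to nonseparable structural equations, where the targets include the average structural function of Blundell and Powell (2003) and the average derivatives of Altonji and Matzkin (2005). White and Chalak (2006) (WC) give a general result of this kind within their theory of settable systems. Their Theorem 3.2 identifies covariate-conditioned average responses and average marginal effects, and their Theorem 4.1 extends its first part to general moments and to covariates that include proxies. We take these together as their main theorem.

A second line of work concerns the null sets that arise when causes are continuous. Gill and Robins (2001) handle them with continuity assumptions. Forré (2021) and L. Chen (2026) use a calculus of Markov kernels, in which observed and counterfactual conditional distributions share a common version. Chernozhukov, Fernández-Val, Newey, and Quintas-Martinez (2026, proof of Lemma 3.1) likewise treat a structural average as a version of a regression and then differentiate it. We borrow this point of view.

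Our goal is to prove WC's theorem with as little machinery as possible. We use the π–λ theorem, monotone and dominated convergence, and the mean value theorem.

Relative to WC, we reverse the order of the argument. They obtain the regression from an existence theorem, represent it as an integral against the law of the unobservables given causes and covariates, and then use exogeneity to change that law. We check the counterfactual average directly against the definition of conditional expectation. Their three steps then become consequences.

Relative to the shortest complete proof we know, we remove one of two extension arguments. That proof combines Doob's criterion for conditional independence with the disintegration theorem (Kallenberg, 2002, Proposition 6.6 and Theorem 6.4), each proved by a monotone class argument. Kallenberg's proof of the disintegration theorem is the closest earlier work, and our argument follows its pattern. The change is to start from boxes with three sides, on which the required identity is conditional exogeneity itself.

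This saving is modest and involves no new technique. A proof that quotes the disintegration theorem is shorter on the page. If Doob's criterion is taken as the definition of conditional independence, our extension argument is essentially Kallenberg's, and we claim no gain over it.

Section 2 states the assumptions and Section 3 the theorem. Section 4 treats more general measures of effect. Section 5 discusses two arguments that appear shorter. All proofs are in the Mathematical Appendix.

## 2 The Data Generating Process

A *conditional distribution* of $U$ given $X$ is a family of probability measures $G(\cdot\mid x)$ such that, for each Borel set $B$, the map $x\mapsto G(B\mid x)$ is Borel and $G(B\mid X)=P(U\in B\mid X)$ almost surely.

**Assumption A.1** The causes $D$, covariates $X$, and unobservables $U$ are random elements of $\mathbb R^k$, $\mathbb R^\ell$, and $\mathbb R^\infty$, and $G$ is a conditional distribution of $U$ given $X$. The response is
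$$Y=r(D,X,U),$$
where $r$ is a real-valued Borel function. ■

Our $U$ is WC's $\ddot X$. Our $X$ is their $\tilde X$ in their Section 3 and their $X$ in their Section 4, where $r$ ignores the proxy coordinates. WC also require that the causes of interest do not cause the other explanatory variables. This gives $r(d,x,u)$ its counterfactual meaning as $d$ varies with $(x,u)$ fixed, but it enters no calculation.

**Assumption A.2** $U\perp D\mid X$. That is, for all Borel sets $A$ and $B$,
$$P(D\in A,\,U\in B\mid X)=P(D\in A\mid X)\,G(B\mid X)\quad\text{a.s.}\qquad ■$$

This is *conditional exogeneity*. Multiplying by $1_C(X)$, for a Borel set $C$, and taking expectations gives
$$P(D\in A,\,X\in C,\,U\in B)=E\big[1_A(D)\,1_C(X)\,G(B\mid X)\big].\tag{1}$$
We use A.2 only through (1). The other common formulation, $P(U\in B\mid D,X)=G(B\mid X)$, gives (1) just as directly.

Throughout, "almost everywhere" and "probability one" refer to the law of $(D,X)$. For integrable $Y$, a *regression function* is a Borel function $\mu$ such that $\mu(D,X)$ is integrable and
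$$E[1_K(D,X)\,Y]=E[1_K(D,X)\,\mu(D,X)]\quad\text{for every Borel set }K.\tag{2}$$
This is the definition of $\mu(D,X)=E(Y\mid D,X)$. Two regression functions agree almost everywhere, as one sees by taking $K$ to be the set where one exceeds the other.

## 3 Structural Identification of Average Effects

### 3.1 Average Effects of Interventions

Let $S$ be the set of $(d,x)$ for which $\int|r(d,x,u)|\,dG(u\mid x)<\infty$. The *average counterfactual response* is
$$\rho(d,x)\equiv\int r(d,x,u)\,dG(u\mid x),\qquad (d,x)\in S.$$
We put $\rho=0$ off $S$.

**Theorem 3.1(i)** Suppose A.1 and A.2 hold and $E|Y|<\infty$. Then $S$ is a Borel set of probability one, and $\rho$ is a regression function for $Y$. In particular, every regression function for $Y$ equals $\rho$ almost everywhere. ■

Applied to the response $1_B(U)$, the theorem shows that
$$G^*(\cdot\mid d,x)\equiv G(\cdot\mid x)\tag{3}$$
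is a conditional distribution of $U$ given $(D,X)$. WC work with this choice under A.2, and with the regression function $\mu(d,x)=\int r(d,x,u)\,dG^*(u\mid d,x)$. For that function, $\mu=\rho$ at every point of $S$. The average effect $\rho(d^*,x)-\rho(d,x)$ is then $\mu(d^*,x)-\mu(d,x)$ whenever both points lie in $S$.

WC state their Theorem 3.2(i) at all points of the support, which they define as the smallest measurable set of probability one. When such a set exists, it lies inside every set of probability one, so Theorem 3.1(i) gives their statement literally. Otherwise the equality has the almost-everywhere meaning that they specify after their Theorem 4.3.

The closed support cannot be used instead. Let $X$ be constant, let $D$ and $U$ be independent and uniform on $(0,1)$, and let $r=1/(|d|+u)$ for $u>0$ and $r=0$ otherwise. Then $EY=2\log 2$, but the integral defining $\rho$ diverges at $d=0$.

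### 3.2 Average Marginal Effects

Fix a point $(d,x)$ and a coordinate $j$. Let $d^t$ be $d$ with $d_j$ replaced by $t$, and write $r_t(u)\equiv r(d^t,x,u)$. The next condition restates WC's Assumption A.3.

**Assumption A.3** The function $r_{d_j}$ is $G(\cdot\mid x)$-integrable. There are a compact interval $I$ with $d_j$ in its interior, a Borel set $V$ with $G(V\mid x)=1$, and a $G(\cdot\mid x)$-integrable function $q$ such that, for each $u\in V$, the map $t\mapsto r_t(u)$ is differentiable on $I$ with $|\partial r_t(u)/\partial t|\le q(u)$. ■

Derivatives at the endpoints of $I$ are one-sided. With $G^*$ as in (3), the *average marginal effect* is
$$\xi_j(d,x)\equiv\int(\partial r/\partial d_j)(d,x,u)\,dG^*(u\mid d,x).$$

**Theorem 3.1(ii)** Suppose that A.3 holds as well. Then $(d^t,x)\in S$ for all $t\in I$, and $t\mapsto\rho(d^t,x)$ is differentiable on $I$. For the regression function $\mu=\rho$ of part (i),
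$$(\partial\mu/\partial d_j)(d,x)=(\partial\rho/\partial d_j)(d,x)=\xi_j(d,x).\qquad ■$$

This is WC's Theorem 3.2(ii), and it holds at every point where A.3 does. A version of $\mu$ must be specified, since a change on a null set can destroy a derivative. Whether the data single out that version is a further question, which WC assign to *stochastic* identification. It requires $D$ to vary given $X$; see K. Chen and Kim (2024).

## 4 Structural Identification of General Effects

### 4.1 Moments

Theorem 3.1(i) allows any integrable Borel response, so it applies to transformations of $Y$. Let $\tau_1,\tau_2,\ldots:\mathbb R\to\mathbb R$ and $\tau_0:\mathbb R^\infty\to\mathbb R$ be Borel. Now let $G^*$ be any conditional distribution of $U$ given $(D,X)$. For $i\ge1$, put
$$\mu_i(d,x)\equiv\int\tau_i(r(d,x,u))\,dG^*(u\mid d,x),\qquad \rho_i(d,x)\equiv\int\tau_i(r(d,x,u))\,dG(u\mid x),$$
with the value zero where an integral fails to converge absolutely. Put $\mu_0\equiv\tau_0(\mu_1,\mu_2,\ldots)$ and $\rho_0\equiv\tau_0(\rho_1,\rho_2,\ldots)$.

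**Corollary 4.1** Suppose A.1 holds and $E|\tau_i(Y)|<\infty$ for all $i\ge1$.

(i) For $i\ge1$, the integral defining $\mu_i$ converges absolutely almost everywhere, and $\mu_i$ is a regression function for $\tau_i(Y)$. The function $\mu_0$ is Borel.

(ii) If A.2 also holds, the same statements hold for $\rho_i$ and $\rho_0$. Moreover, $\rho_i=\mu_i$ for all $i\ge0$ on a single set of probability one, and everywhere under the choice (3). ■

This is WC's Theorem 4.1. Part (i) contains their Proposition 3.1, the lemma from which their proof starts.

### 4.2 Optimizers and Implicit Moments

An optimizer depends on uncountably many integrals, so we need one null set that serves them all. Let $Q(\cdot\mid d,x)$ be the law of $r(d,x,\cdot)$ under $G(\cdot\mid x)$, and let $F$ be any conditional distribution of $Y$ given $(D,X)$. For a scalar- or vector-valued Borel function $\tau$ on $\mathbb R\times\mathbb R^\lambda$, put
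$$\varphi^*(d,x,m)\equiv\int\tau(y,m)\,dF(y\mid d,x),\qquad \varphi(d,x,m)\equiv\int\tau(r(d,x,u),m)\,dG(u\mid x).$$

**Corollary 4.2** Suppose A.1 and A.2 hold.

(i) $Q$ is a conditional distribution of $Y$ given $(D,X)$, and $F(\cdot\mid d,x)=Q(\cdot\mid d,x)$ for all $(d,x)$ in a Borel set $T$ of probability one.

(ii) For every $(d,x)\in T$, every $\tau$, and every $m$, if either integral above converges absolutely, then both do and $\varphi^*(d,x,m)=\varphi(d,x,m)$. Over any set of such $m$, the two functions therefore have the same zeros and, for scalar $\tau$, the same maximizers. ■

WC's choice (3) corresponds to $F=Q$, for which $T$ may be taken to be the whole space. Any existence, uniqueness, hemicontinuity, or differentiability property of the observed optimizer or root then holds for the counterfactual one. This gives the identification statements in parts (iii) of their Theorems 4.2 and 4.3. Parts (ii) of those theorems apply the maximum theorem and the implicit function theorem to $\varphi^*$ alone. They do not involve exogeneity, and we neither use nor reprove them.

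## 5 Unconfoundedness and Disintegration

Two familiar arguments look shorter than ours. The first puts $Y(d)\equiv r(d,X,U)$ and notes that A.2 implies $Y(d)\perp D\mid X$ for each $d$, the weak unconfoundedness of Hirano and Imbens (2004). It then writes
$$E(Y\mid D=d,X)=E(Y(d)\mid D=d,X)=E(Y(d)\mid X).$$
For discrete $D$ this is a proof. In general, the exceptional null set depends on $d$ and may contain the whole event $\{D=d\}$.

A standard diagonal example from the theory of stochastic processes shows that the gap is real. Let $X$ be constant, let $D=U$ be uniform on $(0,1)$, and let $r=1\{d=u\}$. Each $Y(d)$ is zero almost surely, so weak unconfoundedness holds and $\rho\equiv0$. Yet $Y=Y(D)=1$. No argument that uses A.2 only through weak unconfoundedness can therefore prove Theorem 3.1(i) for all Borel $r$.

The second argument quotes the disintegration theorem. The form it needs is Corollary 4.1(i), which is Theorem 3.1(i) with covariates $(D,X)$. This argument is valid, but it cites the passage from product sets to an arbitrary Borel $r$, which is the only substantial step. The proof below carries out that step.

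## 6 Summary and Conclusion

Conditional exogeneity says that averaging out the unobservables with $G(\cdot\mid X)$ preserves the probability of every box. One extension argument shows that this averaging preserves the expectation of every nonnegative Borel function. For an integrable response, the counterfactual average is then a regression function by definition. Under A.3, dominated convergence gives its derivative, and the results for general effects follow by transforming the response.

We have not treated WC's Theorems 4.6–4.8, which measure the discrepancy when conditional exogeneity fails.

## 7 Mathematical Appendix

We use the π–λ theorem in the following form (see Kallenberg, 2002, Theorem 1.1). *Suppose a class of sets contains the whole space and is closed under complements and countable disjoint unions. If it contains a family closed under finite intersections, then it contains the σ-field generated by that family.*

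**Proof of Theorem 3.1** (i) For a Borel function $f(d,x,u)$ with values in $[0,\infty)$, put $\bar f(d,x)\equiv\int f(d,x,u)\,dG(u\mid x)\in[0,\infty]$. Call $f$ *good* if $\bar f$ is Borel and
$$Ef(D,X,U)=E\bar f(D,X).$$

By (1), the indicator of every box $A\times C\times B$ is good. If an indicator $f$ is good, so is $1-f$, because each $G(\cdot\mid x)$ has mass one. If $f$ is a countable sum of nonnegative multiples of good functions, then $f$ is good, by monotone convergence. The boxes are closed under intersection and generate the Borel σ-field, so by the π–λ theorem every Borel indicator is good. The binary expansion
$$f=\sum_{n\in\mathbb Z}2^n\,1\{\lfloor2^{-n}f\rfloor\text{ is odd}\}$$
now shows that every $f$ is good.

Taking $f=|r|$ gives $E\bar f(D,X)=E|Y|<\infty$. Hence $S=\{\bar f<\infty\}$ is Borel and has probability one. On $S$ we have $\rho=\overline{r^+}-\overline{r^-}$, where $r^\pm$ are the positive and negative parts of $r$. Thus $\rho$ is Borel and $\rho(D,X)$ is integrable. Finally, for a Borel set $K$, take $f=1_K(d,x)\,r^\pm(d,x,u)$ and subtract the two resulting finite equalities. This gives (2) with $\mu=\rho$.

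(ii) By the mean value theorem,
$$|r_s(u)-r_t(u)|\le|s-t|\,q(u)\qquad(s,t\in I,\ u\in V).$$
Taking $s=d_j$ shows that every $r_t$ is integrable, so $(d^t,x)\in S$. If $s\to t$ along any sequence in $I\setminus\{t\}$, dominated convergence gives
$$\frac{\rho(d^s,x)-\rho(d^t,x)}{s-t}=\int_V\frac{r_s(u)-r_t(u)}{s-t}\,dG(u\mid x)\;\longrightarrow\;\int_V\frac{\partial r_t(u)}{\partial t}\,dG(u\mid x).$$
At $t=d_j$ the limit is $\xi_j(d,x)$, by (3). ■

**Proof of Corollary 4.1** (i) Use $X'\equiv(D,X)$ as the covariates and $G^*$ in place of $G$. Assumption A.2 then holds automatically, because $D$ is a function of $X'$. Apply Theorem 3.1(i) to $\tau_i\circ r$. The function $\mu_0$ is a composition of Borel maps.

(ii) Apply Theorem 3.1(i) to $\tau_i\circ r$ with the original covariates. For $i\ge1$, both $\rho_i$ and $\mu_i$ are regression functions for $\tau_i(Y)$, so they agree off a null set. The function $\rho_0$ is Borel by composition, and it equals $\mu_0$ off the union of these countably many null sets. Under (3) the defining integrals are identical. ■

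**Proof of Corollary 4.2** (i) For each Borel $B\subset\mathbb R$, Theorem 3.1(i) applied to $1_B\circ r$ shows that $Q(B\mid\cdot)$ is a regression function for $1_B(Y)$. So is $F(B\mid\cdot)$. Let $T$ be the set on which the two agree for all $B=(-\infty,y]$ with $y$ rational. Then $T$ is Borel and has probability one. On $T$ the two distribution functions coincide by right continuity, so the measures are equal.

(ii) By the definition of $Q$, the integral defining $\varphi$ is $\int\tau(y,m)\,dQ(y\mid d,x)$, and the same holds with $|\tau|$ in place of $\tau$. Now use (i). ■
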